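\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eod}{\ensuremath{\hfill\Box}}
\newcommand{\mc}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm{i}}

\title{\LARGE \bf Accelerated Multi-Agent Optimization over Periodic Networks:\\
Only Two Schedules Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accelerated dual method of Ananduta, Ocampo-Martinez, and Nedi\'c when the communication links follow a deterministic schedule, and we classify all periodic schedules. The rate is $\mc O(1/k^2)$ if all agents update in every round, or if all update together in every second round. In the latter case, the bound per gradient evaluation has the asymptotically optimal constant. Under any other periodic schedule, on any connected graph and with arbitrarily small step-sizes, there is a fixed low-dimensional problem on which the method does not converge. Furthermore, for aperiodic network-wide outages, we show that $\mc O(\log k)$ lost rounds out of $k$ can make the worst-case error unbounded, and that this order is sharp.
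\end{abstract}

\section{Introduction}
Dispatch in power grids \cite{molzahn} and resource allocation in networks \cite{beck} can be carried out by agents that exchange prices with their neighbors. The links used for this exchange are not always available, and the cause need not be random. A shared channel may be divided into time slots, or a radio may sleep according to a timetable.

In this paper, we consider strongly convex problems with equality coupling constraints, together with the method that Ananduta, Ocampo-Martinez, and Nedi\'c \cite{aon} designed for them. The method applies Nesterov's scheme \cite{nesterov83} to the dual. An agent that misses a message skips its gradient step but continues to extrapolate. For independent and identically distributed (i.i.d.) networks, \cite{aon} states an $\mc O(1/k^2)$ rate in expectation, a statement on which we do not rely. We ask which \emph{deterministic} schedules the method tolerates.

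Earlier results suggest that it should tolerate many. Unaccelerated distributed methods typically need only connectivity over bounded time windows \cite{nedic}. Nesterov's method with a small step-size remains accelerated under unbiased noise that is smaller than the gradient in mean square \cite{gupta}, which covers i.i.d.\ losses of the whole gradient with probability below $1/2$. On the negative side, periodic sampling can make a momentum method resonate on a quadratic cost \cite{banman}. The linearized Nesterov iteration at the full step-size grows exponentially when the curvature vanishes in two of every three rounds \cite{attia}. Computed worst cases also indicate that accelerated coordinate descent slows down under a cyclic order \cite{kamri}. Nevertheless, none of these works decides which schedules are safe, or whether a smaller step-size can make a schedule safe.

Our main contribution is a complete answer for periodic schedules: only the loss-free schedule and the synchronized alternating one are safe. Thus, the network may lose every second round, whereas a single link that fails once in a million rounds can prevent convergence, whatever the step-sizes. For aperiodic network-wide outages, we additionally show that, up to polynomial factors, the worst-case error is exponential in the number of departures from the two safe patterns.

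Several of our tools come from earlier work. Cycles serve as counterexamples for the heavy-ball method in \cite{lessard,goujaud}, and we take from \cite{goujaud} the idea of a rotationally symmetric cycle that is robust to perturbations. We pass from finite data to a function as in \cite{taylor}. The potential in Lemma~\ref{le:energy} adapts the one used for the optimized gradient method \cite{kim,daspremont}.

Section~\ref{sec:setup} describes the problem and the network, and Section~\ref{sec:main} recalls the method and states the results. The analysis is in Section~\ref{sec:conv}, with two constructions deferred to the Appendix. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:concl} lists what remains open.

\subsection*{Notation and properties}
Norms and inner products are Euclidean, $\col\{\cdot\}$ stacks its arguments, and $F^*$ is the convex conjugate of $F$. We set $\theta_0=0$, $\theta_k=\frac12\big(1+\sqrt{1+4\theta_{k-1}^2}\big)$, and $\beta_k=(\theta_k-1)/\theta_{k+1}$ for $k\ge1$.

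\begin{property}[Smoothness {\cite[Thm.~2.1.5]{nesterov04}}]\label{pr:smooth}
Let $\phi$ be convex and differentiable, and let $e=\phi(y')-\phi(y)-\ip{\nabla\phi(y)}{y'-y}$. If $e\le\frac12\|y'-y\|^2$ for all $y,y'$, then $e\ge\frac12\|\nabla\phi(y')-\nabla\phi(y)\|^2$ for all $y,y'$. \eod
\end{property}

\begin{property}[Conjugacy]\label{pr:conj}
Let $c$ be finite and $K$-strongly convex, and let $U$ be non-empty, closed, and convex. Then
\begin{equation}\label{eq:conj}
\phi(y)=\max_{u\in U}\ \{\ip yu-c(u)\}
\end{equation}
is convex. Its gradient is the maximizer in \eqref{eq:conj} and is $(1/K)$-Lipschitz. \eod
\end{property}

\begin{property}[Momentum]\label{pr:theta}
For $k\ge1$, we have $\theta_k^2-\theta_k=\theta_{k-1}^2$ and $\frac12\le\theta_{k+1}-\theta_k\le1$. Hence $\frac{k+1}2\le\theta_k\le k$, the ratio $\theta_{k-1}/\theta_k$ increases, and $\frac{k-1}{k+3}\le\beta_k<1$. Moreover, for $k\ge2$,
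\[
\prod_{l=2}^{k-1}\beta_l=\frac{\theta_2^2(\theta_2-1)}{\theta_k^2(\theta_k-1)}\ge k^{-3}.
\]
\end{property}

\section{Problem setup}\label{sec:setup}
\subsection{Multi-agent optimization problem}
The agents in $\mc N=\{1,\dots,N\}$ solve
\begin{equation}\label{eq:prob}
\begin{aligned}
\underset{u_i\in\mc U_i,\ i\in\mc N}{\operatorname{minimize}}\ \ &\sum_{i\in\mc N}f_i(u_i)\\
\text{s.t.}\ \ &\sum_{j\in\mc N_i\cup\{i\}}G_i^ju_j=d_i,\quad i\in\mc N,
\end{aligned}
\end{equation}
where $u_i\in\bb R^{n_i}$, $d_i\in\bb R^{m_i}$, and the matrices $G_i^j$ are non-zero. The in-neighbor sets $\mc N_i\subseteq\mc N\setminus\{i\}$ define the coupling graph, which we take to be weakly connected. We write $\mc M_j=\{j\}\cup\{i:j\in\mc N_i\}$ and $G^j=\col\{G_i^j,i\in\mc M_j\}$. The dual function is
\[
q(\lambda)=\sum_{j\in\mc N}\min_{u\in\mc U_j}\Big\{f_j(u)-\ip{\lambda_j}{d_j}+\sum_{i\in\mc M_j}\ip{\lambda_i}{G_i^ju}\Big\}.
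\]

\begin{assumption}\label{as:prob}
Each $f_i$ is differentiable and $\sigma_i$-strongly convex, and each $\mc U_i$ is compact and convex. Problem~\eqref{eq:prob} is feasible, and $q$ has a maximizer $\lambda^\star$. \eod
\end{assumption}

Let $L_i=\sum_{j\in\mc N_i\cup\{i\}}\|G^j\|^2/\sigma_j$. The $j$th term of $q$ depends only on the multipliers indexed by $\mc M_j$, and its gradient is $(\|G^j\|^2/\sigma_j)$-Lipschitz. Summing over $j$ gives \cite[Lemma~2]{aon}:
\begin{equation}\label{eq:desc}
q(\lambda)\ge q(\mu)+\ip{\nabla q(\mu)}{\lambda-\mu}-\sum_{i\in\mc N}\frac{L_i}2\|\lambda_i-\mu_i\|^2 .
\end{equation}

\subsection{Deterministic communication networks}
In round $k\ge1$, agent $i$ can talk to the agents in a prescribed set $\mc E_i(k)$, which contains $i$. Links are undirected, i.e., $j\in\mc E_i(k)$ if and only if $i\in\mc E_j(k)$. The \emph{schedule} of agent $i$ is the sequence with $b_i(k)=1$ if $\mc N_i\subseteq\mc E_i(k)$ and $b_i(k)=0$ otherwise. We call $1010\ldots$ and $0101\ldots$ \emph{alternating}. Two network models are considered.

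\begin{assumption}\label{as:per}
The schedules have a common period $T$, and none is identically zero. \eod
\end{assumption}

\begin{assumption}\label{as:common}
All agents have the same schedule, denoted by $b_k$. For some $\tau\ge2$, any $\tau$ consecutive rounds include one with $b_k=1$. \eod
\end{assumption}

Under a common schedule, round $k$ is \emph{active} if $b_k=1$ and \emph{lost} otherwise. It is a \emph{defect} if $k\ge3$, $b_{k-2}=0$, and $b_k=1$. The number of defects up to and including round $k$ is $D(k)$. Note that constant and alternating schedules have no defects, and that $D(k)$ never exceeds the number of lost rounds.

\section{Method and main results}\label{sec:main}
Algorithm~\ref{alg} restates the method. Agent $i$ holds a copy $\xi_j^i$ of each multiplier $\lambda_j$, $j\in\mc M_i$, and uses a step-size $\eta_i$. We measure the initial error by $R^2=\sum_i\|\lambda_i^\star\|^2/\eta_i$.

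\begin{algorithm}[t]
\caption{Accelerated dual method \cite[Algorithm 2]{aon}}\label{alg}
Start from $\hat\xi_j^i(1)=\xi_j^i(0)=0$. In round $k\ge1$, each agent $i$ performs the following steps.
\begin{enumerate}
\item Let $u_i(k)$ minimize $f_i(u)+\sum_{j\in\mc M_i}\ip{\hat\xi_j^i(k)}{G_j^iu}$ over $\mc U_i$.
\item Set
\[
\lambda_i(k)=\hat\xi_i^i(k)+b_i(k)\eta_i\Big(\sum_{j\in\mc N_i\cup\{i\}}G_i^ju_j(k)-d_i\Big).
\]
\item For $j\in\mc M_i$, set $\xi_j^i(k)=\lambda_j(k)$ if $j\in\mc E_i(k)$, and $\xi_j^i(k)=\hat\xi_j^i(k)$ if not.
\item For $j\in\mc M_i$, set
\[
\hat\xi_j^i(k+1)=\xi_j^i(k)+\beta_k(\xi_j^i(k)-\xi_j^i(k-1)).
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:per}
Fix the coupling graph and let Assumption~\ref{as:per} hold.
\begin{enumerate}
\item Suppose that all agents have the same schedule, and that it is constant or alternating. Then, under Assumption~\ref{as:prob} and for $\eta_i\in(0,1/L_i]$,
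\begin{equation}\label{eq:rate}
q(\lambda^\star)-q(\lambda(k))\le\frac{4R^2}{(k+1)^2},\quad k\ge1.
\end{equation}
\item In every other case, and for any numbers $\bar\eta_i\in(0,1]$, there is a problem on this graph, with $n_i\le6$ and $m_i\le3$, that satisfies Assumption~\ref{as:prob} and on which the step-sizes $\eta_i=\bar\eta_i/L_i$ give
\[
\limsup_{k\to\infty}\ \big(q(\lambda^\star)-q(\lambda(k))\big)>0 .
\]
The constraint violation of $u(k)$ does not tend to zero either. \eod
\end{enumerate}
\end{theorem}

\begin{remark}\label{rm:opt}
Under the schedule $1010\ldots$, the $n$th gradient is applied in round $2n-1$, where \eqref{eq:rate} reads $R^2/n^2$. The standard bound without losses is $2R^2/(n+1)^2$. On $1$-smooth convex functions in high dimension, with initial distance $R$, no deterministic method that makes $n$ first-order oracle calls guarantees less than $(1-o(1))R^2/n^2$ \cite{drori}. Thus, losing every second round makes Algorithm~\ref{alg} asymptotically optimal per gradient. \eod
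\end{remark}

For a schedule as in Assumption~\ref{as:common}, let $W(k)$ be the supremum of $(q(\lambda^\star)-q(\lambda(k)))/R^2$ over all graphs and all problems that satisfy Assumption~\ref{as:prob}, with $\eta_i=1/L_i$ and $R>0$.

\begin{theorem}\label{th:aper}
Let Assumption~\ref{as:common} hold. Then, for $k>2\tau$,
\[
\frac{1.03^{\,D(k)-4}}{12(\tau+2)^2k^6}\ \le\ W(k)\ \le\ \frac{4\tau^2(3\tau^2)^{D(k)}}{(k+1)^2}.
\]
The lower bound already holds for two agents with quadratic costs. \eod
\end{theorem}

In particular, $o(\log k)$ losses in the first $k$ rounds leave $W(k)\le k^{-2+o(1)}$. On the other hand, losing only the rounds $\lceil e^{j/300}\rceil$, for large integers $j$, gives $D(k)=300\ln k-\mc O(1)$ and $W(k)\to\infty$. Unlike in Theorem~\ref{th:per}, the hard problem here depends on $k$.

\section{Convergence analysis}\label{sec:conv}
Section~\ref{sec:pre} collects five lemmas, from which the two theorems are derived in Sections~\ref{sec:p1} and~\ref{sec:p2}.

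\subsection{Preliminary results}\label{sec:pre}
We begin by eliminating the copies and the step-sizes.

\begin{lemma}\label{le:red}
Let $x_k=\col\{\lambda_i(k)/\sqrt{\eta_i}\}$, and let $\phi$ be the function $q(\lambda^\star)-q$ in these coordinates. Let the matrix $B_k$ multiply block $i$ by $b_i(k)$. Then, with $y_1=x_0=0$,
\begin{equation}\label{eq:dyn}
\begin{aligned}
x_k&=y_k-B_kg_k,\qquad g_k=\nabla\phi(y_k),\\
y_{k+1}&=x_k+\beta_k(x_k-x_{k-1}).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
We show by induction that $\xi_j^i(k)=\lambda_j(k)$. If this holds before round $k$, then $\hat\xi_j^i(k)=\hat\xi_j^j(k)$. For $j\in\mc E_i(k)$, the claim is Step~3. Otherwise, $i\in\mc N_j\setminus\mc E_j(k)$, so $b_j(k)=0$ and $\lambda_j(k)=\hat\xi_j^j(k)=\xi_j^i(k)$. Consequently, the residual in Step~2 is the $i$th block of $\nabla q$ at the common extrapolated point.
\end{proof}

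\begin{lemma}\label{le:energy}
Let Assumptions~\ref{as:prob} and~\ref{as:common} hold and $\eta_i\le1/L_i$. Then $\theta_k^2\phi(x_k)\le C_k(3\tau^2)^{D(k)}R^2$, where $C_k=\tau^2$ if rounds $k-1$ and $k$ are both lost, and $C_k=1$ otherwise. \eod
\end{lemma}
\begin{proof}
Let $x^\star$ correspond to $\lambda^\star$. As in \cite{aon}, put $\omega_k=\theta_kx_k-(\theta_k-1)x_{k-1}-x^\star$, with $\omega_0=-x^\star$. From \eqref{eq:dyn},
\begin{align*}
\omega_k&=\omega_{k-1}-b_k\theta_kg_k,\\
\theta_k^2y_k&=\theta_{k-1}^2x_{k-1}+\theta_k(\omega_{k-1}+x^\star).
\end{align*}
Fix $k$, and let $s$ be the last active round before $k$, or $s=0$ if there is none. Iterating over the lost rounds gives
\begin{equation}\label{eq:coast}
\theta_k^2y_k=\theta_s^2x_s+\chi\theta_k(\omega_s+x^\star),
\end{equation}
where $\chi=(\theta_k^2-\theta_s^2)/\theta_k=(\theta_{s+1}+\dots+\theta_k)/\theta_k\le\tau$.

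Let $F_k=\phi(y_k)-\frac12\|g_k\|^2$ and $F_0=0$. By \eqref{eq:desc}, $F_k\ge\phi(y_k-g_k)\ge0$, and Property~\ref{pr:smooth} applies. It yields
\begin{align*}
F_k&\le\ip{g_k}{y_k-g_k-x^\star},\\
F_k-F_s&\le\ip{g_k}{y_k-g_k-x_s}\quad(\text{if }s\ge1).
\end{align*}
Add these with weights $\theta_k^2-\theta_s^2$ and $\theta_s^2$, and use \eqref{eq:coast}, to get
\begin{equation}\label{eq:key}
\theta_k^2F_k+\|\theta_kg_k\|^2\le\theta_s^2F_s+\chi\ip{\theta_kg_k}{\omega_s}.
\end{equation}
Young's inequality then gives
\begin{equation}\label{eq:key2}
\theta_k^2\phi(y_k)\le\theta_s^2F_s+\tfrac12\chi^2\|\omega_s\|^2.
\end{equation}

For active $k$, set $\kappa_k=1$ if $s=k-1$ and $\kappa_k=1+\theta_{k-1}/\theta_k$ otherwise, so that $1\le\kappa_k<2$. With $\kappa_0=1$, define
\[
E_k=2\theta_k^2F_k/\kappa_k+\|\omega_k\|^2,\qquad E_0=R^2.
\]
If $k$ is active and not a defect, then either $s=k-2$, or $s=k-1$ and $\kappa_s=1$. In both cases $\chi=\kappa_k\ge\kappa_s$, by Property~\ref{pr:theta}. Multiplying \eqref{eq:key} by $2/\kappa_k$ and expanding $\|\omega_s-\theta_kg_k\|^2$, we obtain
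\[
E_k\le E_s+(1-2/\kappa_k)\|\theta_kg_k\|^2\le E_s.
\]
If $k$ is a defect, then \eqref{eq:key2} gives
\[
E_k\le4\theta_k^2\phi(y_k)+2\|\omega_s\|^2\le3\tau^2E_s.
\]
Thus $E_k\le(3\tau^2)^{D(k)}R^2$ in active rounds, where also $\theta_k^2\phi(x_k)\le\theta_k^2F_k\le E_k$. In lost rounds $x_k=y_k$, and the claim follows from \eqref{eq:key2}, since $\chi=1$ when $s=k-1$.
\end{proof}

\begin{remark}
For an alternating schedule, put $t=\theta_k/\kappa_k$ in an active round. Then $y_k=(1-\frac1t)x_s+\frac1t(\omega_s+x^\star)$ and $\omega_k=\omega_s-\kappa_ktg_k$. In place of $\kappa_k$, Nesterov's method has the factor $1$, and the optimized gradient method of \cite{kim} has the factor $2$. Here $\kappa_k\to2$, which explains Remark~\ref{rm:opt}. \eod
\end{remark}

The counterexamples come from periodic orbits of \eqref{eq:dyn} with $\beta_k$ replaced by $1$. Let $B_k$ be $T$-periodic on $\bb Z$, with no block identically zero, and let $S=\{k:B_k\ne0\}$. For $K\ge2$, a \emph{$K$-cycle} consists of vectors $\bar y_k$, vectors $\bar g_k\neq0$, and numbers $\bar\phi_k$, with a common period $P$ that is a multiple of $T$, such that
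\begin{equation}\label{eq:rec}
\bar y_{k+1}-2\bar y_k+\bar y_{k-1}=-2B_k\bar g_k+B_{k-1}\bar g_{k-1}
\end{equation}
for all $k$, and
\begin{equation}\label{eq:int}
\bar\phi_k>\bar\phi_j+\ip{\bar g_j}{\bar y_k-\bar y_j}+\tfrac K2\|\bar g_k-\bar g_j\|^2
\end{equation}
for all rounds $j,k\in S$ that are distinct modulo $P$. The next lemma is the core of the classification.

\begin{lemma}\label{le:cycle}
A $K$-cycle exists for every $K\ge2$ in each of the following situations:
\begin{enumerate}
\item there are two blocks, both equal to $\bb R^2$, and their schedules differ;
\item there is one block $\bb R^2$, and its schedule is neither constant nor alternating. \eod
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:cycle}.
\end{proof}

The actual method has $\beta_k<1$ and starts without momentum. One additional coordinate suffices to steer it onto the cycle.

\begin{lemma}\label{le:real}
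Let a $K$-cycle be given, and add one coordinate to the first block. There are a differentiable $K$-strongly convex function $c$ and a compact convex set $U\ni0$ such that $\phi$ in \eqref{eq:conj} has a minimizer, and \eqref{eq:dyn} satisfies $\limsup_k\|g_k\|>0$ and $\limsup_k\phi(x_k)>\min\phi$. \eod
\end{lemma}
\begin{proof}
\emph{Step 1 (interpolation).} Put $\pi_j=\bar y_j-K\bar g_j$ and $F_j=\bar\phi_j-\frac K2\|\bar g_j\|^2$. Then \eqref{eq:int} reads $F_k>F_j+\ip{\bar g_j}{\pi_k-\pi_j}$. The function
\[
F(x)=\max_{j\in S}\big\{F_j+\ip{\bar g_j}{x-\pi_j}+\tfrac\nu2\|x-\pi_j\|^2\big\}
\]
has finitely many pieces. For small $\nu>0$, it therefore equals its $j$th piece near $\pi_j$. Since $F$ is strongly convex, $c_0=F^*+\frac K2\|\cdot\|^2$ is finite, differentiable, and $K$-strongly convex. Near $\bar g_j$, we have $\nabla c_0(u)=\bar y_j+(u-\bar g_j)/\mu$, where $1/\mu=K+1/\nu$. Hence $\phi_0=c_0^*$ satisfies
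\begin{equation}\label{eq:loc}
\nabla\phi_0(y)=\bar g_j+\mu(y-\bar y_j)\quad\text{near }\bar y_j,\ j\in S.
\end{equation}

\emph{Step 2 (attraction).} With $p_k=y_k-x_{k-1}$, \eqref{eq:dyn} becomes
\begin{equation}\label{eq:state}
\begin{aligned}
p_{k+1}&=\beta_k(p_k-B_kg_k),\\
y_{k+1}&=y_k-B_kg_k+p_{k+1}.
\end{aligned}
\end{equation}
For the function $\phi_0$ and $\beta_k\equiv1$, the cycle gives a periodic solution $(\bar y_k,\bar p_k)$. By \eqref{eq:loc}, small deviations from it evolve coordinate-wise through the matrices
\[
\begin{pmatrix}1-2b\mu&1\\-b\mu&1\end{pmatrix},\qquad b\in\{0,1\}.
\]
If a block is updated $n\ge1$ times in $T$ rounds, the product over these rounds has determinant $(1-\mu)^n$ and trace $2-n(T+1)\mu+\mc O(\mu^2)$. We fix $\nu$ so small that $|\operatorname{tr}|<1+\det<2$ for each block. The deviations then obey an exponentially stable linear system.

Near the cycle, using the true $\beta_k$ adds an input of size $\mc O(1-\beta_k)$ to this system. Suppose that $(y_{k_0},p_{k_0})=(\bar y_{k_0},\bar p_{k_0})$ with $k_0$ large. By variation of constants and induction, the deviation stays $\mc O(1/k_0)$, so \eqref{eq:loc} remains applicable. As the input vanishes, $y_k-\bar y_k\to0$.

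\emph{Step 3 (start from rest).} If $g_k=h$ for all $k<k_0$, then $p_{k_0}=-\Gamma h$, where $\Gamma=\sum_{l=1}^{k_0-1}\beta_l\cdots\beta_{k_0-1}B_l$. Since $\beta_l\to1$, the diagonal entries of $\Gamma$ tend to infinity with $k_0$. Fix $k_0$ so that they are at least $2K$ and Step~2 applies. Let $U_0$ be a closed ball centered at $0$ that contains all gradients along the trajectory of Step~2.

Write vectors in the enlarged space as $(y^\circ,z)$, where $z$ is the new coordinate. Take $h=(h^\circ,-V)$ with $V>0$, where $h^\circ$ is chosen to give $p^\circ_{k_0}=\bar p_{k_0}$. Define
\begin{align*}
c(u^\circ,z)&=c_0(u^\circ)+\tfrac K2z^2,\\
U&=\operatorname{conv}\big((U_0\times\{0\})\cup\{h\}\big).
\end{align*}
Consider the path \eqref{eq:state} with $p_1=0$ and $g_k=h$ for $k<k_0$, translated so that $y_{k_0}=(\bar y_{k_0},0)$. For $k<k_0$, the point $y_k^\circ$ does not depend on $V$. Moreover, $z_k\le-2KV$, because the increments of $z_k$ are non-negative and the last one is at least $2KV$. Thus, for $u\in U_0\times\{0\}$,
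\[
\ip{y_k-\nabla c(h)}{u-h}\le C-KV^2,
\]
with $C$ independent of $V$. For large $V$, this shows that $h$ is the maximizer in \eqref{eq:conj}, so indeed $\nabla\phi(y_k)=h$.

For $k\ge k_0$, we have inductively $z_k\ge0$. The maximizer of $\ip{y_k}u-c(u)$ over the half-space $\{z\le0\}\supset U$ is then $(\nabla\phi_0(y_k^\circ),0)$, which lies in $U$. So $z_k$ keeps increasing and $y_k^\circ$ follows Step~2. Subtracting $\ip{y_1}u$ from $c$ moves the starting point to $0$.

Finally, $\nabla\phi$ vanishes at $\nabla c(0)$, so a minimizer exists. For large $k\in S$, $\|g_k\|$ is bounded away from zero. By Property~\ref{pr:conj}, $\|\nabla\phi(x_k)\|\ge(1-1/K)\|g_k\|$ and $\phi(x_k)-\min\phi\ge\frac K2\|\nabla\phi(x_k)\|^2$.
\end{proof}

\begin{lemma}\label{le:lower}
Let $B_k=b_kI$, with $b_k$ as in Assumption~\ref{as:common}, and fix $k>2\tau$. There are a simplex $U\ni0$ and a cost $c$, equal to $\frac12\|u\|^2$ plus a linear term, such that $\phi$ in \eqref{eq:conj} has a minimizer $x^\star$ with $0<\|x^\star\|\le\tau+2$, and \eqref{eq:dyn} gives
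\[
\phi(x_k)-\phi(x^\star)\ge1.03^{\,D(k)-4}/(12k^6).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{th:per}}\label{sec:p1}
The first statement is Lemma~\ref{le:energy} with $D(k)=0$ and $C_k=1$, combined with $\theta_k\ge(k+1)/2$.

For the second, we select an agent $j$ and a set $\mc I\subseteq\mc M_j$. If the schedules are not all equal, connectivity provides $i$ and $j\in\mc N_i$ with different schedules, and we take $\mc I=\{i,j\}$. Otherwise, we take any $j$ and $\mc I=\{j\}$. In both cases, Lemma~\ref{le:cycle} applies to the schedules indexed by $\mc I$.

Give every agent $l$ a scalar variable $t_l$ with local set $\{0\}$ and cost $\frac12t_l^2$. Let it enter the first row of each constraint in $\mc M_l$ with coefficient $1$, so that all the required matrices are non-zero. Give agent $j$ a further vector $u$, with one block for each element of $\mc I$. The first block has dimension $3$ and the second, if present, has dimension $2$. Each block enters only its own constraint, with the matrix $-I$. The remaining constraints are scalar, and all $d_l=0$.

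These data and the values $\sigma_l=1$ determine $L_l$ and $\eta_l=\bar\eta_l/L_l$. Now take $K=\max\{2,\max_l1/\eta_l\}$ and obtain $c$ and $U$ from Lemmas~\ref{le:cycle} and~\ref{le:real}. Let $\Lambda$ multiply the block of $l\in\mc I$ by $\sqrt{\eta_l}$. Assign to $u$ the local set $\Lambda^{-1}U$ and the cost $c(\Lambda u)$. This cost is $1$-strongly convex, so the best constant of every agent is indeed $\sigma_l=1$.

The origin is feasible and $q(\lambda)=-\phi(\Lambda^{-1}\lambda_{\mc I})$, so Assumption~\ref{as:prob} holds. The residual of the constraints in $\mc I$ at $u(k)$ is $-\Lambda^{-1}g_k$. Both claims now follow from Lemmas~\ref{le:red} and~\ref{le:real}. \eod

\subsection{Proof of Theorem \ref{th:aper}}\label{sec:p2}
The upper bound follows from Lemma~\ref{le:energy}. For the lower bound, take two mutually coupled agents, both with the cost $c$ and the set $U$ of Lemma~\ref{le:lower}. Let all $G_i^j=-I$ and $d_i=0$. Then $q(\lambda)=-2\phi(\lambda_1+\lambda_2)$ and $L_i=4$. With $\eta_i=1/4$, the sum $\lambda_1(k)+\lambda_2(k)$ follows \eqref{eq:dyn} for this $\phi$. Choosing $\lambda_i^\star=x^\star/2$ gives $R^2=2\|x^\star\|^2$. Hence $W(k)\ge(\phi(x_k)-\phi(x^\star))/\|x^\star\|^2$, and Lemma~\ref{le:lower} completes the proof. \eod

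\section{Illustrative case}\label{sec:ex}
Consider two mutually coupled agents whose link fails once every $T\ge2$ rounds. The cycle of Appendix~\ref{ap:cycle} rotates slowly, and its gradient is longer by a factor $1+h$ in the round after each failure. In the limit of slow rotation, \eqref{eq:margin} shows that \eqref{eq:int} holds with a margin of at least
\[
\frac{T-2}{4T(T-1)}\,h-\frac K2h^2+\mc O(h^2),
\]
where the last term does not depend on $K$. Reducing the step-size increases $K$, but this affects only a second-order term. The first-order term is positive for every $T\ge3$, and it vanishes for the alternating schedule.

For $T=3$, with failures at the multiples of $3$, the quantities of Appendix~\ref{ap:cycle} are $\alpha=(2+h)/3$, $r_1-r_0=1+2h/3$, $r_2-r_1=-1/3-h$, and $\rho=1/6+h/2$. Any $h\in(0,1/(12K)]$ therefore yields a cycle.

\section{Conclusion}\label{sec:concl}
We have determined the periodic networks on which the accelerated dual method of \cite{aon} is guaranteed to converge. All agents must update together, either in every round or in every second round, and smaller step-sizes do not enlarge this class. For aperiodic network-wide outages, a logarithmic number of losses is the critical order. The two bounds in Theorem~\ref{th:aper} differ in the base of the exponential and by a factor of order $k^4$. In particular, we have not decided whether every schedule with infinitely many defects loses the exact $\mc O(1/k^2)$ rate. Aperiodic schedules that differ between agents also remain open.

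\appendix

\subsection{Proof of Lemma \ref{le:cycle}}\label{ap:cycle}
We identify each block with $\bb C$ and look for slowly rotating cycles. For a block with schedule $b_k$, choose $T$-periodic amplitudes $a_k>0$ and phases $\zeta_k\in\bb R$ such that
\begin{equation}\label{eq:bal}
\sum_{k=1}^Tb_ka_k(\zeta_k+1)=0.
\end{equation}
Let $\alpha=\frac1T\sum_{k=1}^Tb_ka_k$, and let $r_k$ be the $T$-periodic solution with zero mean of
\begin{equation}\label{eq:r}
r_{k+1}-2r_k+r_{k-1}=\alpha-2b_ka_k+b_{k-1}a_{k-1}.
\end{equation}
It exists because the right-hand side has zero mean. We first reduce the task to a system of scalar inequalities.

\begin{lemma}\label{le:slow}
Suppose that, for some $T$-periodic $\bar\phi_k$, the numbers
\begin{align*}
\Delta_{kj}={}&\bar\phi_k-\bar\phi_j+\sum_{\text{blocks}}\Big[-\tfrac K2(a_k-a_j)^2\\
&+a_j\big(r_j-r_k+\tfrac\alpha2(k-j)^2-\alpha\zeta_j(k-j)\big)\Big]
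\end{align*}
are positive for all distinct $j,k\in S$. Then a $K$-cycle exists. \eod
\end{lemma}
\begin{proof}
Let $P$ be a large multiple of $T$ and $\delta=2\pi/P$. In each block, set $\bar g_k=a_ke^{\im\delta(k+\zeta_k)}$. If $b_k\bar g_k$ is replaced by $e^{\im\psi k}$, then \eqref{eq:rec} is solved by $H(\psi)e^{\im\psi k}$, where
\[
H(\psi)=\frac{2-e^{-\im\psi}}{2-2\cos\psi}.
\]
Expand the $T$-periodic sequence $b_ka_ke^{\im\delta\zeta_k}$ in a finite Fourier series. Superposition at the frequencies $\delta+2\pi l/T$, $0\le l<T$, gives a $P$-periodic solution $\bar y_k$.

By \eqref{eq:bal}, the coefficient for $l=0$ is $\alpha(1-\im\delta)+\mc O(\delta^2)$, whereas $H(\delta)=(1+\im\delta)/\delta^2+\mc O(1)$. After removal of the factor $e^{\im\delta k}$, the sum of the other terms converges to $r_k$ as $\delta\to0$. Therefore, uniformly in $k$,
\[
\bar y_k=e^{\im\delta k}\big(\alpha\delta^{-2}+C_\delta+r_k+o(1)\big),
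\]
with $C_\delta$ bounded. For fixed $j,k$, expanding the cosines shows that the left side of \eqref{eq:int} minus its right side tends to $\Delta_{kj}$. Moreover, in each block and uniformly in $j,k$,
\begin{align*}
-\ip{\bar g_j}{\bar y_k-\bar y_j}={}&a_j\alpha\delta^{-2}\big(1-\cos\delta(k-j)\big)\\
&+\mc O(1+|k-j|).
\end{align*}
We may assume that $|k-j|\le P/2$, and then $1-\cos\delta(k-j)\ge2\delta^2(k-j)^2/\pi^2$. So \eqref{eq:int} holds once $|k-j|$ exceeds a constant independent of $\delta$. Shifting both indices by $T$ leaves \eqref{eq:int} unchanged. Only finitely many pairs remain, and they satisfy \eqref{eq:int} for small $\delta$.
\end{proof}

\emph{Two blocks.} In each block, take the constant amplitude for which $a\alpha=1$. Use phases $\zeta_k$ in the first block and $-\zeta_k$ in the second. Distinct non-zero vectors in $\{0,1\}^T$ are linearly independent, so the two equations \eqref{eq:bal} have a common solution $\zeta$. With $\bar\phi_k=\sum_{\text{blocks}}a\,r_k$, we get $\Delta_{kj}=(k-j)^2>0$.

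\emph{One block.} Let $n=\sum_{k=1}^Tb_k$. Call $t$ a breakpoint if $b_t=1$ and $b_{t+1}=0$. For consecutive breakpoints $t<t'$, the \emph{stretch} $t+1,\dots,t'$ consists of $\ell\ge1$ lost rounds followed by $\ell'\ge1$ active ones. On this stretch, define
\[
w_k=\tfrac12(k-t)(t'-k),\qquad\zeta_k^0=\tfrac12(t+t')-k.
\]
The sequence $k^2/2+w_k$ is the piecewise linear interpolant of $k^2/2$ at the breakpoints. It is convex, with subgradient $j+\zeta_j^0$ at $j$. Hence
\begin{equation}\label{eq:A}
A_{kj}:=w_k-w_j+\tfrac12(k-j)^2-\zeta_j^0(k-j)\ge0.
\end{equation}
The sum of $b_k(\zeta_k^0+1)$ over the stretch is $-\ell'(\ell-1)/2$. Denote its sum over a period by $-Z$, so that $Z\ge0$. In both cases below we take
\[
\bar\phi_k=r_k+(1-\varepsilon)\alpha w_k,\qquad\varepsilon\in(0,1).
\]

\emph{Case 1: some stretch has $\ell\ge2$.} Then $Z>0$. Take $a_k=1$, $\zeta_k=(1-\varepsilon)\zeta_k^0$, and $\varepsilon=Z/(Z+n)$. Condition \eqref{eq:bal} holds, and
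\[
\Delta_{kj}=(1-\varepsilon)\alpha A_{kj}+\tfrac12\varepsilon\alpha(k-j)^2>0.
\]

\emph{Case 2: every stretch has $\ell=1$.} Then $Z=0$, and some stretch has $\ell'\ge2$, since the schedule is not alternating. We first show that, for $a_k\equiv1$, some lost round $t$ has
\begin{equation}\label{eq:rho}
\rho:=\tfrac12(r_{t+1}-r_{t-1})>0.
\end{equation}
Write $r_{k+1}-r_k=\alpha-b_k+Y_k$. Then $Y$ has zero mean, and $Y_k-Y_{k-1}=\alpha-b_k$ by \eqref{eq:r}. At a lost round $t$, this gives $r_{t+1}-r_{t-1}=2Y_t-(1-\alpha)$. The sum of $2Y_k$ over the stretch that begins at $t$ is $(\ell'+1)(2Y_t-\ell'(1-\alpha))$. Summing over the stretches of one period, we find
\[
\sum(\ell'+1)(r_{t+1}-r_{t-1})=(1-\alpha)\sum(\ell'^2-1)>0,
\]
which proves \eqref{eq:rho}.

Fix such a $t$. Set $a_k=1+h$ if $k\equiv t+1\pmod T$ and $a_k=1$ otherwise, where $0<h\le\frac12$. From now on, $\alpha$, $r$, and $\rho$ refer to these amplitudes. They are affine in $h$, so $\rho$ stays bounded away from zero for small $h$. Take $\varepsilon=h\rho/(\alpha n)$ and define the phases by
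\[
a_j\alpha\zeta_j=(1-\varepsilon)\alpha\zeta_j^0-(a_j-1)(\alpha+\rho).
\]
Since $\sum_{j=1}^Tb_j\zeta_j^0=-n$, we have
\[
\alpha\sum_{j=1}^Tb_ja_j(\zeta_j+1)=\varepsilon\alpha n-h\rho=0,
\]
which is \eqref{eq:bal}. Substitution gives
\begin{align*}
\Delta_{kj}={}&(1-\varepsilon)\alpha A_{kj}+\tfrac12\varepsilon\alpha(k-j)^2\\
&+(a_j-1)Q_k-\tfrac K2(a_k-a_j)^2,
\end{align*}
where $Q_k=r_j-r_k+\frac\alpha2(k-j)^2+(\alpha+\rho)(k-j)$.

We claim that $Q_k\ge0$ for $k\in S$ whenever $a_j\ne1$. By \eqref{eq:r}, $Q_{k+1}-Q_k=X_k+b_ka_k$ for a sequence with $X_k-X_{k-1}=b_ka_k$. Consecutive elements of $S$ differ by $1$ or $2$. The slope of $Q$ from $k\in S$ to the next element of $S$ is thus at most $X_k+a_k\le X_k+\frac32$, and the following slope is at least $X_k+1+\frac12$. Hence $Q$ is convex on $S$. By the definition of $\rho$, it vanishes at the consecutive elements $j-2$ and $j$, which proves the claim. Together with \eqref{eq:A}, this yields
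\begin{equation}\label{eq:margin}
\Delta_{kj}\ge\frac{h\rho}{2n}-\frac K2h^2,
\end{equation}
which is positive for small $h$. In all cases, Lemma~\ref{le:slow} provides the cycle. \eod

\subsection{Proof of Lemma \ref{le:lower}}\label{ap:lower}
We construct a function $F$ that is the maximum of $0$ and finitely many affine \emph{pieces} with linearly independent slopes. Let $U$ be the convex hull of $0$ and these slopes. Choose the linear part of $c$ to take the value $-\psi(0)$ at the slope of each piece $\psi$. Then $\phi$ in \eqref{eq:conj} is the Moreau envelope of $F$, and $\nabla\phi(y)=g$ if and only if $g\in\partial F(y-g)$.

We prescribe the displacements $v_l=x_l-x_{l-1}$ for $l\le k$. Put $p_1=0$ and $p_l=\beta_{l-1}v_{l-1}$, and let $v_l=p_l$ unless stated otherwise. The path follows \eqref{eq:dyn} provided that
\begin{equation}\label{eq:sub}
p_l-v_l\in\partial F(x_l)\quad\text{in every active round }l.
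\end{equation}

\emph{Start.} Let $t_1<t_2\le2\tau$ be the first two active rounds. In both, set $v_l=p_l+e_0$, where $e_0$ is a unit vector. Add the piece $-\ip{e_0}{x-x_{t_2}}$. Then $\|v_{t_2}\|\ge1$ and $0<\|x_{t_2}\|\le\tau+2$.

\emph{Turns.} At least $D(k)-4$ defects lie in $[t_2+2,k-1]$. Select every second one, which gives $n\ge(D(k)-4)/2$ rounds. For a selected $l$, round $l-2$ is lost, so it comes strictly after $t_2$ and after the previous selected round. In particular, $\beta:=\beta_{l-1}\ge3/7$ by Property~\ref{pr:theta}.

The vector $p_{l-1}$ is a positive multiple of the current coordinate axis $e$. The conditions below are homogeneous, so we rescale to $p_{l-1}=e$. Then $v_{l-2}=e/\beta_{l-2}$ has length at least $1$. Let $e',e''$ be new orthonormal coordinate vectors and $\gamma=1.03$. We set $v_l=\beta\gamma e'$, and $e'$ becomes the current axis.

If round $l-1$ is lost, add the piece $\psi(x)=\beta\ip{e-\gamma e'}{x-x_l}$. It satisfies $\psi(x_{l-3})\le-\beta(2-\gamma^2)<0$.

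If round $l-1$ is active, set
\[
v_{l-1}=w:=\tfrac13e+\tfrac45e'+\tfrac1{15}e'',\qquad\|w\|^2=\tfrac{34}{45},
\]
and add the two pieces
\begin{align*}
\psi_1(x)&=\tfrac{11}{45}+\ip{e-w}{x-x_{l-1}},\\
\psi_2(x)&=\beta\ip{w-\gamma e'}{x-x_l}.
\end{align*}
Direct computation gives
\begin{align*}
\psi_1(x_{l-3})&\le\tfrac{11}{45}-\ip{e-w}{e+w}=0,\\
\psi_1(x_l)&=\tfrac{11}{45}-\tfrac45\beta\gamma<0,\\
\psi_2(x_{l-3})&\le-\beta\big(\tfrac{49}{45}-\gamma^2\big)<0,\\
\psi_2(x_{l-1})&=\beta^2\gamma\big(\gamma-\tfrac45\big)<\tfrac{11}{45}=\psi_1(x_{l-1}).
\end{align*}

\emph{End.} Each turn multiplies the speed by $\gamma$ relative to free motion. By Property~\ref{pr:theta}, $p_k=ae$ with $a\ge\gamma^nk^{-3}$, where $e$ is the final axis. With one more new coordinate vector $\tilde e$, let $g=\frac a6(e+\tilde e)$ and add the piece $\ip g{x-x_{k-1}}$. If round $k$ is active, set $v_k=p_k-g$. In either case, this piece is at least $a^2/9$ at $x_k$.

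\emph{Verification.} The slopes added at each stage are independent on the coordinates introduced at that stage, so all slopes are independent. The slopes of a turn at $l$ have a positive $e$-component and a negative $e'$-component. Up to round $l-3$, the $e$-coordinate of the path is non-decreasing, and its $e'$- and $e''$-coordinates vanish. From round $l$ on, the $e$- and $e''$-coordinates are constant, and the $e'$-coordinate is non-decreasing. The pieces of this turn are therefore non-positive at $x_j$ for $j\le l-3$ and for $j\ge l$. Likewise, the first piece is non-negative up to round $t_2$ and non-positive from then on, and the last piece is non-positive before round $k$.

Thus, in each active round with $p_l\ne v_l$, the piece with slope $p_l-v_l$ attains the maximum in $F$. In the other active rounds $F=0$. This proves \eqref{eq:sub}. The point $x^\star=x_{t_2}$ has $F(x^\star)=0$, so it minimizes $F$ and $\phi$, with $\phi(x^\star)=0$. Finally, $\phi$ dominates the Moreau envelope of the last piece, and so
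\[
\phi(x_k)\ge\frac{a^2}9-\frac{\|g\|^2}2=\frac{a^2}{12}\ge\frac{\gamma^{D(k)-4}}{12k^6}.
\]
\eod

\end{document}
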